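# Optimal prediction rates for low rank VAR under Lipschitz losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alquier, Bertin, Doukhan and Garnier considered a contractive vector auto-regression of dimension $M$ with sub-exponential noise. For every Lipschitz loss, they showed that rank-constrained empirical risk minimization on $n$ observations matches the best contraction of rank $r$ up to $M\sqrt{r\log (n)/n}$. We determine how far this bound can be improved in the worst case, for $M\ge 1000$ and $n\ge rM$. For linear predictors, only the logarithm can be removed. Once $r\ge34\log M$, this holds even if the transition matrix is known to be zero. With an intercept, the rank disappears from the bound: the rate becomes $M/\sqrt n$, times a logarithm if the noise is unbounded, and no predictor does better. For convex losses and $r\le M/1000$, with no restriction on the true rank, the optimal rate for estimators of rank $r$ is $r\sqrt{M/n}$ up to logarithms. Smoothness and strong convexity on the range of the residuals do not improve it, and empirical risk minimization can miss it.

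## 1 Introduction

Forecasts of sales, electricity demand or economic indicators often involve many series and few dates. A common answer is the vector auto-regressive (VAR) model
$$X_t=AX_{t-1}+\xi_t,\qquad X_t\in\mathbb R^M,\tag{1}$$
fitted with a matrix of small rank $r$. The estimation of a low rank $A$ in Frobenius norm is well understood: see Negahban and Wainwright (2011) and, for lower bounds, Wang and Tsay (2023).

Alquier et al. (2020) studied prediction instead. They allowed any Lipschitz loss, any dependence between the coordinates of the noise, and any rank for $A$. Their Theorem 3.1 compares the empirical risk minimizer of rank $r$ with the best matrix of that rank, and has a remainder of order $M\sqrt{r\log(n)/n}$. This remainder is small only when $n\gg rM^2$, although the model has about $rM$ parameters. They gave no lower bound, and suggested that strongly convex losses should allow faster rates.

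More is known for i.i.d. data. The contraction inequality of Maurer (2016) gives the same bound without the logarithm. Magen and Shamir (2023) and Schliserman and Koren (2024) proved lower bounds for uniform convergence and for empirical risk minimization with vector-valued linear predictors in a Frobenius ball. For convex objectives on convex sets, Feldman (2016) and Carmon et al. (2024) determined the worst-case rate of empirical risk minimization up to a logarithm; see also Burla and Livni (2026). Cheng et al. (2026) proved minimax bounds for non-convex objectives and for integer constraints. These lower bounds do not apply to (1), where the loss is a fixed function of the residual and the noise is independent of the regressor. The improved upper bounds for convex losses need a convex constraint, which a rank constraint is not.

We obtain the following worst-case rates, with matching upper and lower bounds, for bounded noise, $M\ge1000$ and $n\ge rM$. The benchmark is always the best contraction of rank $r$.

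| Loss | Predictors allowed | Excess risk |
|---|---|---|
| Lipschitz | any matrix | $M\sqrt{r/n}$ |
| Lipschitz | any function | $M/\sqrt n$ |
| convex Lipschitz | any matrix of rank at most $r$ | $r\sqrt{M/n}$ |
| convex Lipschitz | worst empirical minimizer of rank at most $r$ | $r\sqrt{M/n}+rM^{3/2}/n$ |

The first two lines are exact up to constants. The last two are exact up to logarithms and assume $r\le M/1000$. The upper bounds extend to sub-exponential noise, with one more logarithm in the second line. The losses in the lower bounds are built for the purpose.

Our lower bounds store many bits in one column of a matrix and let the loss read one of them. This device comes from Feldman (2016), Magen and Shamir (2023) and Schliserman and Koren (2024). We combine it with a symmetry argument, which gives bounds against all estimators within model (1). The upper bound for convex losses uses the positivity of Bregman divergences, as in Carmon et al. (2024). Their argument linearizes the risk at a single minimizer. Under the rank constraint, we show that about $\exp(r^2/\delta)$ linearization points suffice at accuracy $\delta$, up to logarithms in the exponent.

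Section 2 describes the setting and Section 3 contains the results. Section 4 lists open questions, and the proofs are in Section 5.

### Notations

We write $\|x\|$ for the Euclidean norm, $\|Q\|_{S_p}$ for the Schatten norms, $\|Q\|_F=\|Q\|_{S_2}$ and $\langle Q,Q'\rangle=\operatorname{tr}(Q^TQ')$. Canonical basis vectors are denoted by $e_i$. We put $a\wedge b=\min(a,b)$, $\Lambda=\log(2nM)$ and
$$\mathcal M(\rho,r)=\{Q\in\mathbb R^{M\times M}:\ \operatorname{rank}(Q)\le r,\ \|Q\|_{S_\infty}\le\rho\}.$$
Throughout, $n\ge2$ and $1\le r\le M$. The parameters $\rho\in(0,1)$, $c>0$ and $d>1$ are fixed. The positive constants $C$ and $\kappa$ depend only on them and may change from line to line. Minimizers, subgradients and eigenvectors are selected measurably.

## 2 Vector auto-regressive process and prediction risk

We observe $X_1,\dots,X_n$ from the stationary solution $X_t=\sum_{k\ge0}A^k\xi_{t-k}$ of (1), where the $\xi_t$ are i.i.d. and centered. The assumptions are those of Alquier et al. (2020).

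**Assumption 1.** $\|A\|_{S_\infty}\le\rho$.

**Assumption 2.** Each coordinate of the noise satisfies $\mathbb E\exp(|\xi^{(j)}|/c)\le d$.

**Assumption 3.** The loss $\ell:\mathbb R^M\to\mathbb R$ is known and $1$-Lipschitz.

Let $\mathcal P$ be the set of laws satisfying Assumptions 1 and 2. Let $\mathcal P_b\subset\mathcal P$ consist of those with $|\xi^{(j)}|\le c\log d$ almost surely for all $j$. Every loss below satisfies Assumption 3.

**Definition 2.1.** The risk of a predictor $h:\mathbb R^M\to\mathbb R^M$ is $R(h)=\mathbb E\,\ell(X_t-h(X_{t-1}))$, computed on an independent copy of the process. A matrix is identified with its linear map, and $R_r^*=\min_{Q\in\mathcal M(\rho,r)}R(Q)$.

For integers $k\ge2$, Jensen's inequality gives $\mathbb E\|\xi_1\|^k\le d\,k!\,(c\sqrt M)^k$. By Minkowski's inequality, $X_1$ satisfies the same bound with $c/(1-\rho)$ in place of $c$. In particular, $R(Q)-R_r^*\le C\sqrt M$ whenever $\|Q\|_{S_\infty}\le\rho$.

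These moment bounds also let us fix $B\ge\sqrt M$ such that
$$\mathbb E\big[\|Y\|^4\mathbf 1_{\|Y\|>B}\big]\le M^2/n^2\qquad\text{for }Y=\xi_1\text{ and }Y=X_1.\tag{2}$$
We take $B=C\sqrt M\log n$ on $\mathcal P$ and $B=C\sqrt M$ on $\mathcal P_b$.

## 3 Estimators, prediction and lower bounds

**Definition 3.1 (Fixed-rank estimator of Alquier et al., 2020).** $\hat A_r$ is any minimizer over $\mathcal M(\rho,r)$ of
$$R_n(Q)=\frac1{n-1}\sum_{t=2}^n\ell(X_t-QX_{t-1}).$$

**Theorem 3.1.**

*(i) For every loss and every law in $\mathcal P$,*
$$\mathbb ER(\hat A_r)-R_r^*\le C\big(\sqrt M\wedge M\sqrt{r/n}\big).$$

*(ii) Let $M\ge1000$. There are a loss $\ell\ge0$ with $\ell(0)=0$ and a matrix $A$ of rank at most $17\log M$ with the following property. For every matrix-valued estimator $\hat Q$, of any rank and norm, some law in $\mathcal P_b$ with transition matrix $A$ satisfies*
$$\mathbb ER(\hat Q)-R_r^*\ge\kappa\big(\sqrt M\wedge M\sqrt{r/n}\big).$$
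*If $r\ge34\log M$, one can take $A=0$.*

Part (ii) also applies to the rank-penalized estimator of Alquier et al. (2020). The leading remainder in their Theorem 3.2 is therefore optimal among linear predictors, up to the logarithm.

The difficulty does not come from estimating $A$. For a non-convex loss, it can pay to shift $AX_{t-1}$ by a constant vector. A linear predictor has to produce this shift from $(Q-A)X_{t-1}$, and learning to do so is expensive. We can instead estimate the shift directly.

**Definition 3.2 (Affine predictor).** Let $\check A$ minimize $\sum_{t=2}^n\|X_t-QX_{t-1}\|^2$ over $\mathcal M(\rho,M)$. Let $\check v$ minimize $\sum_{t=2}^n\ell(X_t-\check AX_{t-1}-v)$ over $\|v\|\le2B$. Put $\check h(x)=\check Ax+\check v$.

**Theorem 3.2.**

*(i) For every loss and every law in $\mathcal P$,*
$$\mathbb ER(\check h)-R_M^*\le CB\big(1\wedge\sqrt{M/n}\big).$$
*On $\mathcal P_b$, with $B=C\sqrt M$, the bound is $C(\sqrt M\wedge M/\sqrt n)$.*

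*(ii) Let $M\ge1000$. There is a loss $\ell\ge0$ with $\ell(0)=0$ such that, for every data-dependent predictor $\hat h$, some law in $\mathcal P_b$ with $A=0$ satisfies*
$$\mathbb ER(\hat h)-R_1^*\ge\kappa\big(\sqrt M\wedge M/\sqrt n\big).$$

Since $R_M^*\le R_r^*\le R_1^*$, the minimax rate on $\mathcal P_b$ over all predictors is the same for every $r$.

We now turn to convex losses. Let $\ell'$ be a subgradient of $\ell$. For $z=(x,y)$, put
$$f_Q(z)=\frac{\ell(y-Qx)-\ell(y)}{2B}\mathbf 1_{\|x\|\le B},\qquad g_Q(z)=-\frac{\ell'(y-Qx)\,x^T}{2B}\mathbf 1_{\|x\|\le B}.$$
Then $g_Q(z)$ is a subgradient of $Q\mapsto f_Q(z)$. On $\mathcal M(\rho,r)$ we have $|f_Q|\le1/2$ and $\|g_Q\|_{S_1}\le1/2$.

We start from the matrix exponentiated gradient of Tsuda et al. (2005). Eigenvalues are capped as in Warmuth and Kuzmin (2008), and matrices are made symmetric as in Hazan et al. (2012). We add corrections that keep the iterate close to rank $r$. The right corrections are unknown, so we try them all, in the spirit of Ben-David et al. (2009).

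**Definition 3.3 (Corrected runs).** Let $\delta\in[1/n,1]$ and $n_\delta=\lceil2r\Lambda/\delta^2\rceil$. Let $\mathcal U$ be a $\sqrt{\delta/8}$-net of the unit sphere of $\mathbb R^{r+1}$, with $|\mathcal U|\le(7/\sqrt\delta)^{r+1}$. A *word* is a finite sequence of pairs in $\{1,\dots,n_\delta\}\times\mathcal U$. It is *short* if its length is at most $4\delta n_\delta$.

The run of a word maintains a symmetric $2M\times2M$ matrix $\Theta$, initially $-\log(2M)I$, together with $S=\exp\Theta$. Round $i=1,\dots,n_\delta$ has three steps.

1. For each pair $(i,u)$ of the word in turn, let $v_1,\dots,v_{r+1}$ be leading orthonormal eigenvectors of the current $S$. Put $v=\sum_au_av_a$ and replace $\Theta$ by $\Theta-vv^T$.
2. Let $[S]_r$ be $S$ truncated to its $r$ largest eigenvalues. Output $Q_i$, defined as $2\rho$ times the upper right $M\times M$ block of $[S]_r$.
3. Receive a matrix $G_i$ with $\|G_i\|_{S_1}\le1$, and put $\bar G_i=\rho\begin{pmatrix}0&G_i\\G_i^T&0\end{pmatrix}$. Replace $\Theta$ by $\Theta-\delta\bar G_i$, then set its positive eigenvalues to zero.

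In step 2 we have $0\preceq[S]_r\preceq I$, so $\|[S]_r-I/2\|_{S_\infty}\le1/2$. Hence $Q_i\in\mathcal M(\rho,r)$.

**Definition 3.4 (Selected-run estimator).** Choose an integer $2\le L\le C\log n$ such that $4\rho^{L-1}\mathbb E\|X_1\|\le B/n^3$ on $\mathcal P$. Put
$$N=\lfloor n/(2L)\rfloor,\qquad z_i=(X_{iL-1},X_{iL}),\qquad\delta=2r\Lambda^2/\sqrt N.$$
If $N=0$ or $\delta>1$, set $\tilde A_r=0$. Otherwise, run every short word with $G_i=g_{Q_i}(z_i)$. Among all outputs of all rounds, let $\tilde A_r$ minimize $\sum_{i=N+1}^{2N}f_Q(z_i)$.

**Theorem 3.3.**

*(i) For every convex loss and every law in $\mathcal P$, the estimator $\tilde A_r\in\mathcal M(\rho,r)$ satisfies*
$$\mathbb ER(\tilde A_r)-R_r^*\le C\Lambda^4\,r\sqrt{M/n}.$$

*(ii) Let $M\ge1000r$. There are a convex loss $\ell\ge0$ with $\ell(0)=0$ and a matrix $A$ of rank $212r$ with the following property. For every estimator $\hat Q$ of rank at most $r$, some law in $\mathcal P_b$ with transition matrix $A$ satisfies*
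$$\mathbb ER(\hat Q)-R_r^*\ge\kappa\big(\sqrt M\wedge r\sqrt{M/n}\big).$$
*This loss is smooth and strongly convex, with condition number at most $3$, on a ball containing all the residuals $X_t-QX_{t-1}$ with $\|Q\|_{S_\infty}\le1$.*

*Remark 3.1.* Up to logarithms, convexity improves the bound of Alquier et al. (2020) by a factor $\sqrt{M/r}$. Strong convexity gives nothing more when the rank may be misspecified. That non-convex models can force the rate $n^{-1/2}$ is classical (Lee et al., 1998), and the point of (ii) is the sharp dependence on $r$ and $M$. Part (ii) says nothing about the case $\operatorname{rank}(A)\le r$.

The last result shows why a new estimator is needed.

**Theorem 3.4.** *For every convex loss and every law in $\mathcal P$,*
$$\mathbb ER(\hat A_r)-R_r^*\le C\Lambda^4\big(r\sqrt{M/n}+rM^{3/2}/n\big).$$
*If $M\ge1000$, there are a convex loss, a law in $\mathcal P_b$ and a choice of the minimizer $\hat A_r$ such that $\mathbb ER(\hat A_r)-R_r^*\ge\kappa(\sqrt M\wedge rM^{3/2}/n)$.*

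For example, if $r=1$ and $n=M$, then $\hat A_r$ can have excess risk of order $\sqrt M$, while that of $\tilde A_r$ is at most $C\log^4M$.

## 4 Conclusion

Under its own assumptions, the oracle inequality of Alquier et al. (2020) is optimal among linear predictors up to its logarithm. An intercept improves it by $\sqrt r$, and a convex loss improves it by about $\sqrt{M/r}$.

Our lower bounds use special losses and noise with strongly dependent coordinates, so particular losses or noise laws may allow better rates. We have not closed the logarithmic gaps for convex losses, and our construction of $\tilde A_r$ is not a polynomial-time algorithm. We also do not know the optimal rate for convex losses when the estimator may have rank $2r$.

## 5 Proofs

### 5.1 Preliminaries

We use the following standard facts (see Vershynin, 2018). Here $P_N$ is the empirical measure of $N$ i.i.d. variables with law $P$.

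- **Dudley.** If $\mathcal F$ lies in the ball of radius $\bar a$ of $L^2(P_N)$ and has covering numbers $\mathcal N(u)$ there, then
$$\mathbb E\sup_{f\in\mathcal F}|(P_N-P)f|\le \frac C{\sqrt N}\,\mathbb E\int_0^{\bar a}\sqrt{1+\log\mathcal N(u)}\,du.$$
- **Sudakov.** The ellipsoid $\{\Sigma^{1/2}x:\|x\|\le a\}$ is covered by $\exp(Ca^2\operatorname{tr}(\Sigma)/u^2)$ balls of radius $u$.
- **Bernstein.** Consider at most $\exp(K)$ functions, bounded by $1$ and with variances at most $v$. With probability at least $1-2\exp(-3K)$, they all satisfy $|(P_N-P)f|\le C(\sqrt{vK/N}+K/N)$.
- **Golden–Thompson.** For symmetric matrices, $\operatorname{tr}\exp(Y+Z)\le\operatorname{tr}(\exp Y\exp Z)$.

Every $Q\in\mathcal M(\rho,r)$ is a product $UV^T$ of $M\times r$ matrices with operator norms at most $\rho$ and $1$. Covering each factor shows that $\mathcal M(\rho,r)$ has a $u$-net in operator norm of cardinality at most
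$$(1+4/u)^{2Mr}.\tag{3}$$

#### Two lemmas for the lower bounds

**Lemma 5.1.** *Let $1\le k\le J$ and $m=210J$. Let $\tau_1,\dots,\tau_J\in\mathbb R^q$ be unit vectors with $|\langle\tau_j,\tau_{j'}\rangle|\le1/2$ for $j\ne j'$. There are $m\times k$ matrices $U_\theta$, indexed by $\theta\in\{\pm1\}^{k\times J}$ and with orthonormal columns $u_{\theta,i}$, and a function $b:\mathbb R^m\times\mathbb R^q\to[-1,1]$ such that:*

*(a) $b(u,w)$ is even in $u$ and odd in $w$, and it vanishes on $\{\|u\|\le1,\|w\|\le1/2\}$ and outside the ball of radius $2$;*

*(b) $b$ and $\nabla b$ are $L_0$-Lipschitz for an absolute constant $L_0\ge1$;*

*(c) $b(u_{\theta,i},\tau_j)=\theta_{ij}$;*

*(d) $|\langle(u_{\theta,i},\tau_j),(u_{\theta',i'},\tau_{j'})\rangle|\le3/2$ whenever $\theta_{ij}\ne\theta'_{i'j'}$.*

*Proof.* Draw independent uniform isometries $O_\omega:\mathbb R^k\to\mathbb R^m$ for $\omega\in\{\pm1\}^J$. For unit vectors $a,a'$ and $\omega\ne\omega'$,
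$$\mathbb P\big(|\langle O_\omega a,O_{\omega'}a'\rangle|>1/4\big)\le2\exp(-m/32).$$
Take a $1/4$-net of the sphere of size at most $9^k$. Since $2\cdot4^J81^k\exp(-m/32)<1$, some realization has $\|O_\omega^TO_{\omega'}\|_{S_\infty}\le1/2$ for all $\omega\ne\omega'$. Let $E_\omega$ be the range of $O_\omega$.

Let $\theta_i$ be the $i$-th row of $\theta$. Since $\dim E_{\theta_i}=k$, we can successively choose unit vectors $u_{\theta,i}\in E_{\theta_i}$ orthogonal to the previous ones. If $\theta_{ij}\ne\theta'_{i'j'}$, then $\theta_i\ne\theta'_{i'}$ or $j\ne j'$. This gives (d).

Put
$$V=\{(u,\omega_j\tau_j):\ \omega\in\{\pm1\}^J,\ j\le J,\ u\in E_\omega,\ \|u\|=1\}.$$
Let $\mathcal K$ be the closed convex hull of $(-V)\cup\{\|u\|\le1,\|w\|\le1/2\}$. Every $v\in V$ has $\|v\|^2=2$ and $\langle v,v'\rangle\le3/2$ for all $v'\in\mathcal K$. Indeed, for $v'\in-V$ the product is at most $0$ if the indices $(\omega,j)$ agree, and at most $3/2$ otherwise. Thus $\operatorname{dist}(v,\mathcal K)^2\ge1/8$.

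Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$\varphi(v)=\chi\big(8\operatorname{dist}(v,\mathcal K)^2\big)\,\chi\big(2-\|v\|^2/2\big),\qquad b(u,w)=\varphi(u,w)-\varphi(u,-w).$$
We have $\varphi=1$ on $V$ and $\varphi=0$ on $\mathcal K$, and both sets are invariant under $u\mapsto-u$. This gives (a) and (c).

Finally, let $y(v)$ be $v$ minus its projection on $\mathcal K$. The map $y$ is $1$-Lipschitz, and the first factor of $\varphi$ has gradient $16\chi'(8\|y\|^2)y$. Since $\chi'$ has compact support, this gradient is bounded and Lipschitz with absolute constants. The same is true of the second factor, and (b) follows. ∎

The next lemma is a form of Assouad's method (see Tsybakov, 2009) that keeps the noise centered. Put $\mathcal S=\{\pm1,\pm1/2\}$. Let $x_1,\dots,x_T$ be vectors such that the $4T$ points $sx_k$, $s\in\mathcal S$, are distinct. Let $\mu_0$ be a finitely supported symmetric law giving mass $p/(4T)$ to each of them.

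Put $\eta(\pm1)=\pm1$ and $\eta(\pm1/2)=\mp2$. For $\theta\in\{\pm1\}^T$, let $\psi_\theta(sx_k)=\theta_k\eta(s)$, and let $\psi_\theta=0$ elsewhere. Define
$$\mu_\theta=(1-\varepsilon\psi_\theta)\mu_0,\qquad\varepsilon=\tfrac1{60}\big(1\wedge\sqrt{T/n}\big).$$
Since $\psi_\theta$ is odd and $\sum_ss\,\eta(s)=0$, each $\mu_\theta$ is a centered probability with the same covariance as $\mu_0$.

**Lemma 5.2.** *If $\phi$ is odd, with $\phi(x_k)=\theta_k$ and $\phi(x_k/2)=0$ for all $k$, then $\mu_\theta(\phi)=-p\varepsilon/2$.*

*Now let $\theta$ be uniform and, given $\theta$, let $\zeta_0,\dots,\zeta_n$ be i.i.d. with law $\mu_\theta$. Let the function $\hat\phi(\zeta,\zeta')$ be chosen from these observations and independent randomness, with $|\hat\phi|\le1$ and $\hat\phi(-\zeta,-\zeta')=-\hat\phi(\zeta,\zeta')$. Then $\mathbb E\,\mu_\theta^{\otimes2}(\hat\phi)\ge-p\varepsilon/4$.*

*Proof.* The first claim follows from $\mu_\theta(\phi)=-\varepsilon\mu_0(\psi_\theta\phi)$.

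For the second, expand the product density. Its even terms integrate to zero against $\hat\phi$, so
$$\mu_\theta^{\otimes2}(\hat\phi)=-\varepsilon\int\hat\phi(\zeta,\zeta')\big(\psi_\theta(\zeta)+\psi_\theta(\zeta')\big)\,d\mu_0^{\otimes2}=\frac{p\varepsilon}T\sum_k\theta_k\hat c_k.$$
Here $\hat c_k$ depends only on $\hat\phi$, and $|\hat c_k|\le\frac12\sum_s|\eta(s)|=3$.

If $\theta$ and $\theta'$ differ in one entry, their $\chi^2$ divergence satisfies $\chi^2(\mu_\theta,\mu_{\theta'})\le20\varepsilon^2/T$. By Pinsker's inequality, the laws of the $n+1\le2n$ observations are then within total variation $\varepsilon\sqrt{20n/T}\le1/12$. Hence $|\mathbb E\,\theta_k\hat c_k|\le3/12$ for every $k$. ∎

#### Three lemmas for convex losses

**Lemma 5.3.** *Fix $Q\in\mathcal M(\rho,r)$. In Definition 3.3, the pairs of each round can be chosen from $Q$ and the current state so that the following holds, whatever the $G_i$. There is $k\le n_\delta$ such that the pairs used in rounds $1,\dots,k$ form a short word and*
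$$\sum_{i=1}^k\big(\langle G_i,Q_i-Q\rangle-6\delta\big)\le-\delta n_\delta.\tag{4}$$

*Proof.* Write a singular value decomposition $Q=\rho\sum_{a\le r}s_ap_aq_a^T$, with $0\le s_a\le1$. Put $w_a=(p_a,q_a)/\sqrt2$ and $S^*=\sum_as_aw_aw_a^T$. Then $0\preceq S^*\preceq I$, $\operatorname{rank}(S^*)\le r$ and $\langle\bar G_i,S^*\rangle=\langle G_i,Q\rangle$.

Consider the potential
$$\Phi=\operatorname{tr}\exp\Theta-\langle\Theta,S^*\rangle.$$
It is non-negative when $\Theta\preceq0$. Initially, $\Phi\le1+r\log(2M)\le\delta^2n_\delta$.

*Step 1.* Suppose the $(r+1)$-th eigenvalue of $S$ exceeds $\delta$. The span of $v_1,\dots,v_{r+1}$ contains a unit vector in the kernel of $S^*$. So some $u\in\mathcal U$ gives $v^TS^*v\le\delta/8$, while $v^TSv>\delta$. By Golden–Thompson, this correction changes $\Phi$ by at most
$$-(1-\exp(-1))\,\delta+\delta/8\le-\delta/2.$$
We make such corrections until the $(r+1)$-th eigenvalue is at most $\delta$. This terminates because $\Phi\ge0$.

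*Step 3.* Put $a_i=\langle G_i,Q_i-Q\rangle$. We have $\|\bar G_i\|_{S_\infty}\le1$, $\|\bar G_i\|_{S_1}\le2$, $\operatorname{tr}(S\bar G_i^2)\le2$ and $\|S-[S]_r\|_{S_\infty}\le\delta$. Use Golden–Thompson and the inequality $\exp(-x)\le1-x+x^2$ on $[-1,1]$. The gradient update changes $\Phi$ by at most
$$-\delta\langle\bar G_i,S-S^*\rangle+2\delta^2\le-\delta(a_i-4\delta).$$
Setting an eigenvalue $x>0$ of $\Theta$ to zero changes $\Phi$ by at most $1-\exp(x)+x\le0$.

If (4) failed for $k=n_\delta$, the final potential would be less than $\delta^2n_\delta+\delta^2n_\delta-2\delta^2n_\delta=0$, which is impossible. Let $k$ be the first index satisfying (4), and let $j$ be the number of corrections in rounds $1,\dots,k$. At step 2 of round $k$,
$$0\le\Phi\le2\delta^2n_\delta-j\delta/2.$$
Hence $j\le4\delta n_\delta$. ∎

A short word has length at most $12r\Lambda/\delta$, and $\log(1+n_\delta|\mathcal U|)\le Cr\Lambda$. Therefore, when each $G_i$ is a given function of $Q_i$, the set $\mathcal O$ of all outputs of all short words satisfies
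$$\log|\mathcal O|\le Cr^2\Lambda^2/\delta.\tag{5}$$

In the next two lemmas, $\ell$ is convex and $P$ is the law of $(X_0,X_1)$. For $Q\in\mathcal M(\rho,r)$, put
$$\mathcal E(Q)=Pf_Q-\min_{Q'\in\mathcal M(\rho,r)}Pf_{Q'}\in[0,1].$$

**Lemma 5.4.** *For $\delta\in[1/n,1]$, the class $\{f_Q:\mathcal E(Q)\le\delta\}$ is covered by $\exp(Cr^2\Lambda^2/\delta)$ balls of radius $5\sqrt\delta$ in $L^2(P)$.*

*Proof.* Let $\mathcal O$ be the set of outputs obtained with $G_i=Pg_{Q_i}$, and let $\mathcal E(Q)\le\delta$. By Lemma 5.3, some $Q'\in\mathcal O$ has $\langle Pg_{Q'},Q'-Q\rangle\le6\delta$. By convexity, the function
$$D=f_Q-f_{Q'}-\langle g_{Q'},Q-Q'\rangle$$
takes values in $[0,2]$. Since $Q'\in\mathcal M(\rho,r)$, we have $Pf_Q-Pf_{Q'}\le\delta$. Hence $PD\le7\delta$ and $PD^2\le14\delta$.

For fixed $Q'$, consider the functions $\langle g_{Q'},\Delta\rangle$ with $\|\Delta\|_F\le2\sqrt r$. In $L^2(P)$ they form an ellipsoid with $\operatorname{tr}\Sigma=P\|g_{Q'}\|_F^2\le1$. By Sudakov's inequality, it is covered by $\exp(Cr/\delta)$ balls of radius $\sqrt\delta$. We conclude using (5) and $\sqrt{14}+1\le5$. ∎

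**Lemma 5.5.** *Let $\mathcal C\subset\mathcal M(\rho,r)$ be finite and deterministic, let $K=\Lambda+\log|\mathcal C|$, and let $N\le n$. With probability at least $1-1/n$, every $Q\in\mathcal C$ satisfies*
$$|(P_N-P)f_Q|\le\tfrac12\mathcal E(Q)+\beta,\qquad\beta=C\Big(\frac{r\Lambda^2}{\sqrt N}+\frac{\Lambda K}N\Big).$$
*On this event, if $Q,Q'\in\mathcal C$ and $P_Nf_Q\le P_Nf_{Q'}+\tau$, then $\mathcal E(Q)\le3\mathcal E(Q')+2\tau+4\beta$.*

*Proof.* For integers $0\le j\le\log_2n$, put $\delta_j=2^{-j}$ and $\mathcal C_j=\{Q\in\mathcal C:\mathcal E(Q)\le\delta_j\}$. Lemma 5.4 gives maps $\pi_j:\mathcal C_j\to\mathcal C_j$, taking at most $\exp(Cr^2\Lambda^2/\delta_j)$ values, such that $P(f_Q-f_{\pi_jQ})^2\le100\delta_j$.

For $Q\in\mathcal C_j$, call $f_{\pi_jQ}-f_{\pi_{j-1}Q}$ a link, with the convention $f_{\pi_{-1}Q}=0$. Call $f_Q-f_{\pi_jQ}$ a remainder. Both are bounded by $1$ and have variance at most $C\delta_j$. At level $j$ there are at most $|\mathcal C|$ remainders and at most $|\mathcal C|\wedge\exp(Cr^2\Lambda^2/\delta_j)$ links.

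Apply Bernstein's inequality to each of these families. With probability at least $1-1/n$, every link deviates by at most $C(r\Lambda/\sqrt N+K/N)$, and every remainder of level $j$ deviates by at most
$$C\big(\sqrt{\delta_jK/N}+K/N\big)\le\delta_j/4+CK/N.$$

Given $Q$, take the largest $j$ with $Q\in\mathcal C_j$. Then $\delta_j\le2\mathcal E(Q)+2/n$, and $f_Q$ is the sum of $j+1\le C\Lambda$ links and one remainder of level $j$. This proves the first claim. The second follows by applying the first to $Q$ and to $Q'$. ∎

### 5.2 Proof of the theorems of Section 3

The lower bounds share some conventions. Put $M'=\lfloor M/4\rfloor$ and $\alpha=c\log(d)\sqrt{M'}/3$. The matrices $H_1$ and $H_2$ will have orthonormal columns, supported on the first $2M'$ coordinates and on the next $2M'$ coordinates respectively.

To build $H_1$, we use two isometries into $\mathbb R^{M'}$:

- The first columns of the discrete cosine matrix, whose entries are at most $\sqrt{2/M'}$ in absolute value.
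- For $q\le M'$, the map that repeats each coordinate of $\mathbb R^q$ exactly $\lfloor M'/q\rfloor$ times and normalizes. It sends $\{\pm q^{-1/2}\}^q$ to vectors with the same bound on their entries.

In each construction, the coordinates of the noise are then bounded by $2\alpha\sqrt{2/M'}\le c\log d$, so the laws belong to $\mathcal P_b$.

#### Proof of Theorem 3.1

*(i)* Put $F_Q(x,y)=\ell(y-Qx)$. Let $Z_t^{(k)}$ be the pair $(X_{t-1},X_t)$ with all innovations other than $\xi_t,\dots,\xi_{t-k+1}$ set to zero. Then
$$\ell(X_t-QX_{t-1})=\ell(0)+\sum_{k\ge0}\Delta_{k,t}(Q),\qquad\Delta_{k,t}(Q)=F_Q(Z_t^{(k+1)})-F_Q(Z_t^{(k)}).$$

Fix $k$. We have $|\Delta_{k,t}(Q)|\le a_t:=2\rho^k\|\xi_{t-k}\|$. Moreover, $\Delta_{k,t}$ is Lipschitz in operator norm with constant $l_t=\|Z_t^{(k+1)}\|+\|Z_t^{(k)}\|$, and $\mathbb El_t^2\le CM$.

Split $\{2,\dots,n\}$ into residue classes $I$ modulo $k+1$. Within a class, the $\Delta_{k,t}$ are i.i.d. Let $\bar a$ and $\bar l$ be the quadratic means of $a_t$ and $l_t$ over $I$. By (3), the empirical entropy at radius $u$ is at most $8Mr\bar l/u$. Dudley's bound gives
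$$\mathbb E\sup_Q\Big|\sum_{t\in I}\big(\Delta_{k,t}(Q)-\mathbb E\Delta_{k,t}(Q)\big)\Big|\le C\sqrt{|I|}\;\mathbb E\Big[\bar a+\sqrt{Mr\,\bar a\,\bar l}\Big]\le C\rho^{k/2}M\sqrt{r|I|}.$$
Since $\sum_I\sqrt{|I|}\le\sqrt{(k+1)n}$, summing over $I$ and $k$ yields $\mathbb E\sup_Q|R_n(Q)-R(Q)|\le CM\sqrt{r/n}$. The excess risk is at most twice this supremum, and also at most $C\sqrt M$.

*(ii)* Put
$$J=\lfloor M'/210\rfloor,\qquad q=\lceil16\log M\rceil\le M',\qquad k=\lceil r/2\rceil\wedge J.$$
By Hoeffding's inequality and a union bound, there are $\tau_1,\dots,\tau_J\in\{\pm q^{-1/2}\}^q$ as required in Lemma 5.1. Take $U_\theta$ and $b$ from that lemma. In Lemma 5.2, take $x_{ij}=(e_i,\tau_j)\in\mathbb R^k\times\mathbb R^q$ and $p=1$, so that $T=kJ\ge\kappa rM$.

Let $H_1$ be the direct sum of the cosine isometry on $\mathbb R^k$ and the repetition isometry on $\mathbb R^q$. Let $H_2$ be any isometry on $\mathbb R^m\times\mathbb R^q$ with the stated support. Put $\xi_t=\alpha H_1\zeta_t$ with $\zeta_t\sim\mu_\theta$.

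If $r\ge34\log M$, put $A=0$. Otherwise put $A=\rho H_2\operatorname{diag}(0,I_q)H_1^T$, which has rank $q\le17\log M$. Define
$$Q_\theta=A-\rho H_2\operatorname{diag}(U_\theta,I_q)H_1^T.$$
This matrix has norm $\rho$. Its rank is $k+q\le r$ in the first case and $k\le r$ in the second. Since $A^2=0$, we have $X_t=\xi_t+A\xi_{t-1}$, and the sample is a function of $\zeta_0,\dots,\zeta_n$.

With $\lambda=\rho/(2L_0)$, define
$$\tilde b(v)=b\Big(\frac{H_2^Tv}{\alpha\rho}\Big),\qquad\ell(v)=\tfrac12\big(\|H_1^Tv\|+\lambda\alpha\,\tilde b(v)\big)_+.$$
This loss is $1$-Lipschitz and vanishes at $0$.

Since $H_2^T\xi_t=0$, the quantity $\tilde b(X_t-QX_{t-1})$ is, for every $Q$, an odd function $\phi_Q$ of $(\zeta_{t-1},\zeta_{t-2})$. Since $X_{t-1}$ is centered and independent of $\zeta_t$, Jensen's inequality gives
$$R(Q)\ge\frac\alpha2\Big(\mathbb E\|\zeta_t\|+\lambda\mu_\theta^{\otimes2}(\phi_Q)\Big).$$
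Equality holds for $Q=Q_\theta$, because $H_1^T(A-Q_\theta)=0$ and $\|\zeta_t\|\ge1/2\ge\lambda$.

Moreover, $\phi_{Q_\theta}=b(\operatorname{diag}(U_\theta,I_q)\zeta_{t-1})$ equals $\theta_{ij}$ at $x_{ij}$ and $0$ at $x_{ij}/2$. By Lemma 5.2, on average over $\theta$,
$$\mathbb E\big[R(\hat Q)-R(Q_\theta)\big]\ge\alpha\lambda\varepsilon/8\ge\kappa\sqrt M\big(1\wedge\sqrt{rM/n}\big).\qquad∎$$

#### Proof of Theorem 3.2

*(i)* Put $N=n-1$, $\Sigma=\mathbb E\xi_1\xi_1^T$ and $\Delta=\check A-A$, and let
$$\Gamma=\mathbb EX_1X_1^T,\qquad\Gamma_+=\Gamma+\frac MnI,\qquad\hat\Gamma=\frac1N\sum_{t=1}^NX_tX_t^T.$$
Define $s=\|\Delta\Gamma_+^{1/2}\|_F$, $\hat s=\|\Delta\hat\Gamma^{1/2}\|_F$ and
$$W_1=\Big\|\frac1N\sum_{t=2}^n\xi_tX_{t-1}^T\Gamma_+^{-1/2}\Big\|_F,\qquad W_2=\|\Gamma_+^{-1/2}(\hat\Gamma-\Gamma)\|_F.$$
Comparing the sums of squares at $\check A$ and at $A$ gives $\hat s^2\le2W_1s$. Since $\|\Delta\|_{S_\infty}\le2$, we also have $s^2\le\hat s^2+2W_2s+4M^2/n$. Hence
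$$s\le2W_1+2W_2+2M/\sqrt n,\qquad\hat s\le W_1+s.$$

The terms in $W_1$ are martingale differences, so $\mathbb EW_1^2\le M\,\mathbb E\|\xi_1\|^2/N\le CM^2/N$. For $W_2$, write
$$\hat\Gamma-\Gamma=\sum_{k\ge0}\Big(\frac1N\sum_{t=1}^NX_t\xi_{t-k}^T-A^k\Sigma\Big)(A^k)^T.$$
Fix $k$ and split $X_t=Y_t^++A^k\xi_{t-k}+Y_t^-$, where $Y_t^+$ and $Y_t^-$ collect the innovations after and before time $t-k$. Each of the three parts has covariance at most $\Gamma$.

The matrices $\Gamma_+^{-1/2}Y_t^-\xi_{t-k}^T$ are martingale differences. The matrices $\Gamma_+^{-1/2}Y_t^+\xi_{t-k}^T$ are martingale differences in reversed time. Both have mean squared Frobenius norm at most $CM^2$. The middle terms are i.i.d., and by (2),
$$\mathbb E\big[\|\Gamma_+^{-1/2}A^k\xi_1\|^2\|\xi_1\|^2\big]\le B^2M+\frac nM\cdot\frac{M^2}{n^2}\le2B^2M.$$
Summing over $k$ with weights $\rho^k$ gives $\mathbb EW_2\le CB\sqrt{M/n}$. Therefore $\mathbb E(s+\hat s)\le CB\sqrt{M/n}$.

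Now put $F(v)=\mathbb E\ell(\xi_1-v)$ and
$$W_3=\sup_{\|v\|\le2B}\Big|\frac1N\sum_{t=2}^n\big(\ell(\xi_t-v)-\ell(\xi_t)\big)-F(v)+F(0)\Big|.$$
Dudley's bound gives $\mathbb EW_3\le CB\sqrt{M/n}$. Replacing $\xi_t$ by the fitted residuals changes the empirical mean of $\ell(\xi_t-v)$ by at most $\hat s$. Thus
$$R(\check h)\le F(\check v)+s\le\min_{\|v\|\le2B}F(v)+2W_3+2\hat s+s.$$
For $Q\in\mathcal M(\rho,M)$, independence of the noise gives
$$R(Q)=\mathbb EF\big((Q-A)X_1\big)\ge\min_{\|v\|\le2B}F(v)-2\,\mathbb E\big[\|X_1\|\mathbf 1_{\|X_1\|>B}\big].$$
By (2), the last expectation is at most $\sqrt M/n^2$. This proves the bound $CB\sqrt{M/n}$. The bound $CB$ follows from the Lipschitz property.

*(ii)* Keep $J$, $q$, the $\tau_j$, $\lambda$ and $H_1$ from the previous proof, with $k=1$. Write $u_\theta=u_{\theta,1}$, and let $H_2$ now be defined on $\mathbb R^m$. In Lemma 5.2, take $x_j=\tau_j$ and $p=1/2$, and put the remaining mass at $0$. Then $T=J\ge\kappa M$.

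Put $A=0$ and $\xi_t=\alpha H_1(\sigma_t,\zeta_t)$, where the $\sigma_t$ are independent random signs. For $v\in\mathbb R^M$, let $w(v)$ be the last $q$ coordinates of $H_1^Tv/\alpha$, and let $u(v)=H_2^Tv/(\alpha\rho)$. Define
$$\ell(v)=\frac\alpha2\Big(\|w(v)\|+\lambda\,b\big(u(v),w(v)\big)\Big).$$
This loss is $1$-Lipschitz. It is non-negative because $|b(u,w)|\le L_0\|w\|$.

The variable $\zeta_t$ is centered and equals zero with probability $1/2$. By Jensen's inequality on $\{\zeta_t\neq0\}$, we get $\mathbb E\|\zeta_t-a\|\ge\mathbb E\|\zeta_t\|+\|a\|/2$ for every $a$. Since $\lambda L_0\le1/2$, every prediction $y$ satisfies
$$\mathbb E\ell(\xi_t-y)\ge\frac\alpha2\Big(\mathbb E\|\zeta_t\|+\lambda\,\mu_\theta\big(b(u(y),\cdot)\big)\Big),$$
with equality if $w(y)=0$.

The rank-one matrix $Q_\theta=\rho H_2u_\theta(H_1e_1)^T$ makes predictions with $w(y)=0$ and $u(y)=\pm u_\theta$. For these, the last integral equals $-p\varepsilon/2$.

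For a general $\hat h$, regard the fresh regressor as an additional observation $X_0$. Lemma 5.2 then applies to the odd function $\hat\phi=b(u(\hat h(X_0)),\cdot)$. It gives
$$\mathbb E\big[R(\hat h)-R(Q_\theta)\big]\ge\alpha\lambda\varepsilon/16\ge\kappa\sqrt M\big(1\wedge\sqrt{M/n}\big).\qquad∎$$

#### Proof of Theorem 3.3

*(i)* If $N=0$ or $\delta>1$, the trivial bound $C\sqrt M$ suffices. Otherwise $\delta\ge1/n$, $N\ge n/(4L)$ and $n_\delta\le N$. By (2), every $Q\in\mathcal M(\rho,r)$ satisfies
$$R(Q)-R_r^*\le2B\,\mathcal E(Q)+2\sqrt M/n^2.\tag{6}$$

*Coupling.* Restart the recursion at time $(i-1)L$ from a fresh copy of $X_0$, keeping the later innovations. Let $z_i^*$ be the resulting version of $z_i$. The $z_i^*$ have law $P$, and $(z_j^*)_{j\ge i}$ is an i.i.d. sequence independent of $(z_j,z_j^*)_{j<i}$. The choice of $L$ gives $\mathbb E\|z_i-z_i^*\|\le B/n^3$.

By (2) and Markov's inequality, with probability at least $1-3/n$, all regressors in both sequences have norm at most $B$ and $\|z_i-z_i^*\|\le B/n$ for all $i$. On this event,
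$$|f_Q(z_i)-f_Q(z_i^*)|\le2/n\quad\text{for all }i\text{ and all }Q\in\mathcal M(\rho,r).\tag{7}$$

*One output is good.* Let $\mathcal E(Q^*)=0$, and consider the run given by Lemma 5.3 for the target $Q^*$. Its output $Q_i$ depends only on $z_1,\dots,z_{i-1}$. Hence the variables
$$\mathcal E(Q_i)-(f_{Q_i}-f_{Q^*})(z_i^*)$$
are martingale differences, with conditional ranges of length at most $2$. By the maximal Azuma–Hoeffding inequality, all their partial sums are at most $\delta n_\delta$, except with probability $\exp(-\delta^2n_\delta/2)\le1/n$.

For the index $k$ of Lemma 5.3, convexity together with (7) and (4) then gives
$$\sum_{i\le k}\mathcal E(Q_i)\le\delta n_\delta+\sum_{i\le k}\Big(\langle G_i,Q_i-Q^*\rangle+\frac4n\Big)\le10k\delta.$$
So some output $Q'$ of a short word has $\mathcal E(Q')\le10\delta$.

*Selection.* Condition on $z_1,\dots,z_N$, and apply Lemma 5.5 to the set of outputs and to $z_{N+1}^*,\dots,z_{2N}^*$. By (5) and the choice of $\delta$, we have $\beta\le C\delta$. By (7), the estimator $\tilde A_r$ minimizes $P_Nf_Q$ over the outputs up to $4/n$.

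Thus $\mathcal E(\tilde A_r)\le C\delta$ with probability at least $1-5/n$, and so $\mathbb E\,\mathcal E(\tilde A_r)\le C\delta$. The result follows from (6), since $B\delta\le C\Lambda^{7/2}r\sqrt{M/n}$.

*(ii)* Apply Lemma 5.1 with $k=J=q=r$ and $\tau_j=e_j$. We work in $\mathbb R^D=\mathbb R^r\times\mathbb R^r\times\mathbb R^{210r}$, so that $D=212r\le M'$.

*The process.* Put $x_{ij}=(e_i,e_j,0)$, $T=r^2$ and $p=1/422$. Let $\mu_0$ be the law of $sa$, where $s$ is uniform on $\mathcal S$ and $a$ is drawn independently as follows:

- with probability $p$, uniformly among the $(e_i,e_j,0)$;
- with probability $p$, uniformly among the $(e_i,-e_j,0)$;
- otherwise, uniformly in the canonical basis of the third factor.

The covariance of $\mu_0$, and hence of every $\mu_\theta$, is $\gamma I_D$ with $\gamma=\frac58\cdot\frac1{211r}$.

Let $H_1$ be the cosine isometry on $\mathbb R^D$, and let $H_2$ also be defined on $\mathbb R^D$. Put $\xi_t=\alpha H_1\zeta_t$ and $A=\rho H_2H_1^T$. Then $X_t=\alpha(H_1\zeta_t+\rho H_2\zeta_{t-1})$ and $\|X_t\|\le2\alpha$.

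Let $P_\theta$ be the orthogonal projection on the span of the $r$ vectors $(e_i,0,u_{\theta,i})$. Put $Q_\theta=\rho H_2P_\theta H_1^T\in\mathcal M(\rho,r)$. We have
$$(I-P_\theta)x_{ij}=(e_i/2,\ e_j,\ -u_{\theta,i}/2).\tag{8}$$

*The loss.* For $w\in\mathbb R^M$, write $H_2^Tw/\rho=(y_1,y_2,y_3)$ and put $\tilde b(w)=b(2y_3,y_2)$. Let $\Pi$ be the orthogonal projection on $H_2(\{0\}\times\mathbb R^r\times\mathbb R^{210r})$. The function $\tilde b$ depends only on $\Pi w$ and vanishes when $\|\Pi w\|\ge2$.

Let $\mathcal H(w)=\|w\|^2/2$ for $\|w\|\le4$, and $\mathcal H(w)=4\|w\|-8$ otherwise. With $\lambda=\rho^2/(8L_0)$, define
$$\ell_0(w)=\mathcal H(\Pi w)+\mathcal H(w-\Pi w),\qquad\ell(v)=\frac\alpha7\,(\ell_0+\lambda\tilde b)(v/\alpha).$$

The gradient of $\lambda\tilde b$ has norm at most $1/4$ and is $1/2$-Lipschitz. On the range of $\Pi$, the function $\mathcal H+\lambda\tilde b$ is therefore convex in the ball of radius $4$, and it equals $\mathcal H$ outside the ball of radius $2$. It is locally convex everywhere, so $\ell$ is convex.

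The Lipschitz constant of $\ell$ is at most $(4\sqrt2+1/4)/7<1$. Since $\ell(0)=0$ and $\nabla\ell(0)=0$, we have $\ell\ge0$. The residuals in the statement lie in the ball of radius $4\alpha$. On that ball, $\ell$ is $1/(14\alpha)$-strongly convex and its gradient is $3/(14\alpha)$-Lipschitz.

*The matrix $Q_\theta$ is optimal for $\ell_0$.* Let $Q$ have rank at most $r$, and let $\Pi_Q$ be the orthogonal projection on its range. Write $(X_t-QX_{t-1})/\alpha=w_0+w_1$, where
$$w_0=H_1\zeta_t+\rho(I-\Pi_Q)H_2\zeta_{t-1}.$$
The vector $w_1$ lies in the range of $Q$ and is independent of $\zeta_t$, so $\mathbb E\langle w_0,w_1\rangle=0$. Since $\|w_0\|<4$, convexity gives $\ell_0(w_0+w_1)\ge\|w_0\|^2/2+\langle w_0,w_1\rangle$. Hence
$$\mathbb E\,\ell_0(w_0+w_1)\ge\frac\gamma2\big(D+\rho^2(D-r)\big),$$
with equality for $Q=Q_\theta$.

*Conclusion.* The quantity $\tilde b((X_t-QX_{t-1})/\alpha)$ is an odd function $\phi_Q$ of $(\zeta_{t-1},\zeta_{t-2})$. For $Q=Q_\theta$ it depends only on $\zeta_{t-1}$, and by (8) it equals $\theta_{ij}$ at $x_{ij}$ and $0$ at $x_{ij}/2$. Lemma 5.2 gives, on average over $\theta$,
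$$\mathbb E\big[R(\hat Q)-R(Q_\theta)\big]\ge\frac{\alpha\lambda p\varepsilon}{28}\ge\kappa\sqrt M\Big(1\wedge\frac r{\sqrt n}\Big).\qquad∎$$

#### Proof of Theorem 3.4

*Upper bound.* Take $L$ and $N$ as in Definition 3.4. As before, we may assume $N\ge1$. Let $\mathcal C$ be a $1/n$-net of $\mathcal M(\rho,r)$ given by (3), so that $K\le CrM\Lambda$.

Split the pairs $(X_{t-1},X_t)$ into $L$ residue classes, each of size at least $N$. Apply the coupling (7) and Lemma 5.5 to each class, and average over the classes. With probability at least $1-4L/n$, all regressors have norm at most $B$, and every $Q\in\mathcal M(\rho,r)$ satisfies
$$\Big|\frac1{n-1}\sum_{t=2}^nf_Q(X_{t-1},X_t)-Pf_Q\Big|\le\frac12\mathcal E(Q)+C\Lambda^2\Big(\frac r{\sqrt N}+\frac{rM}N\Big).$$
On this event $\hat A_r$ minimizes the empirical mean of $f_Q$, so $\mathcal E(\hat A_r)$ is at most four times the last term. We conclude with (6).

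*Lower bound.* Take $x_{ij}$, $T$, $H_1$, $H_2$, $A$ and $Q_\theta$ from the proof of Theorem 3.1(ii), and put $\xi_t=\alpha H_1\zeta_t$. With probability $p=1\wedge T/(2n)$, let $\zeta_t$ be uniform among the $\pm x_{ij}$. Otherwise let $\zeta_t=0$.

Let $\mathcal K'$ be the convex hull of all points $\pm(u_{\theta,i},\tau_j)$ with $\theta_{ij}=-1$, and put
$$\ell(v)=\operatorname{dist}(H_2^Tv,\ \alpha\rho\,\mathcal K').$$
This loss is convex and $1$-Lipschitz.

The loss of $Q_\theta$ is zero when $\zeta_{t-1}=0$. When $\zeta_{t-1}=\pm x_{ij}$, it is zero if $\theta_{ij}=-1$. If $\theta_{ij}=1$, Lemma 5.1(d) shows that it is at least $\alpha\rho(2-3/2)/\sqrt2\ge\alpha\rho/3$. In particular, $R_r^*=0$.

Set $\hat\theta_{ij}=-1$ exactly when $\pm x_{ij}$ occurs among $\zeta_1,\dots,\zeta_{n-1}$. These variables are observed, since $H_1^TX_t=\alpha\zeta_t$. Then $R_n(Q_{\hat\theta})=0$, so $Q_{\hat\theta}$ is a valid choice of $\hat A_r$. The expected number of entries of $\hat\theta$ equal to $-1$ is at most $np\le T/2$. Therefore
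$$\mathbb ER(Q_{\hat\theta})\ge\alpha\rho p/6\ge\kappa\sqrt M\,(1\wedge rM/n).\qquad∎$$
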